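# Estimating high quantiles under random truncation when the number of missing pairs is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable with distribution function $F$ is recorded only if it does not exceed an independent variable with unknown distribution function $G$. We ask what is gained by knowing the sample size $n$ before truncation. In the usual continuous model with infinite right endpoints, $F(y)$ can then be estimated at rate $\sqrt n$, locally uniformly, if and only if one of $\int dF/(1-G)$ and $\int dG/F$ is finite, and we find the optimal variance. If both tails are heavy and $G=O(F)$ at the left endpoint, an explicit correction of the product-limit estimator is asymptotically normal and locally asymptotically minimax, at fixed and intermediate levels and for all pairs of tail indices. Under a von Mises condition it yields asymptotically normal intermediate quantiles. When the truncating variable has the smaller tail index, no estimator of $F$ based on the truncated sample alone attains the same rate locally uniformly.

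**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62N02.

**Keywords:** Random truncation, heavy tails, intermediate quantile, known population size, local asymptotic minimax bound.

## 1 Introduction

In several applications it is known how many units were at risk, although measurements exist only for some of them. A manufacturer knows the size of a batch, but learns the installation date and the lifetime of an item only if it fails before the study closes; see Ghosh [5]. In such a design there are $n$ pairs $(Y,T)$, those with $Y\le T$ are recorded, and of the others only the number is known.

The nonparametric theory of truncated data treats $n$ as unknown. Its main tool is the product-limit estimator of Lynden-Bell [12], studied by Woodroofe [16], Keiding and Gill [9] and Stute and Wang [14]. The proportion of recorded pairs is then a quantity to be estimated; see He and Yang [7]. If $F$ and $G$ are the cumulative distribution functions (cdfs) of $Y$ and $T$, and $\overline G=1-G$, the central limit theorem for the estimator of $F(y)$ requires

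$$\int\frac{dF}{\overline G}<\infty. \tag{1}$$

Woodroofe [16] already noted that it may fail otherwise.

Gardes and Stupfler [4] initiated the study of high quantiles in this model, for heavy-tailed $Y$ and $T$ with tail indices $\gamma_F$ and $\gamma_G$. Their intermediate quantile estimator is asymptotically normal if $\gamma_F<\gamma_G$. They obtain a bound in probability if $\gamma_F=\gamma_G$ and (1) holds, and they exclude $\gamma_F>\gamma_G$. The inequality $\gamma_F<\gamma_G$ is also assumed by Worms and Worms [17], by Benchaira *et al.* [1] and, even with a parametric $G$, by Mancer *et al.* [13].

The results of [4] are indexed by $n$, and $n$ sets the sample fractions in the simulations there. It does not enter the estimator of $F$. We ask how much this one integer is worth. A known total sample size has been exploited by Li and Qin [11] with a parametric selection mechanism, by Hu *et al.* [8] with outside information on $G$, and by Ghosh [5] in parametric models. We know of no answer when both cdfs are unspecified, or for tail quantities.

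We find that, under a mild condition at the left endpoint, knowing $n$ removes both (1) and the restriction $\gamma_F\le\gamma_G$. For instance, let $\gamma_F>\gamma_G$ and let the support of $Y$ begin strictly below that of $T$. Without $n$, the local minimax error for $F(y)$ is at least $n^{-\gamma_G/(\gamma_F+\gamma_G)+o(1)}$. With $n$, it is of order $n^{-1/2}$. The method rests on one observation: the total mass of the cumulative hazard estimator used in [4] estimates the $n$th harmonic number, so that its error is observable.

Section 2 introduces the estimators and Section 3 states the limit theorems and lower bounds. Section 4 works out an example. Section 5 proves the theorems from four lemmas, which are established in the Appendix.

## 2 Framework

Let $(Y_i,T_i)$, $1\le i\le n$, be independent copies of a pair $(Y,T)$ of independent nonnegative variables. Throughout, $F$ and $G$ are continuous, their left endpoints satisfy $y_0\le t_0$, and their right endpoints are infinite. Thus $p:=\mathbb P(Y\le T)\in(0,1)$. The data are the integer $n$ and the $N$ pairs $(Y_i^*,T_i^*)$ for which $Y\le T$.

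Put $\overline F=1-F$, $\Lambda=-\log F$ and $q(\alpha)=\inf\{y:\overline F(y)\le\alpha\}$. With $R(y)=\sum_{i=1}^N\mathbb I_{\{Y_i^*\le y\le T_i^*\}}$, the estimators used in [4] are

$$\widehat\Lambda(y)=\sum_{Y_i^*>y}\frac1{R(Y_i^*)},\qquad \widehat F=e^{-\widehat\Lambda},\qquad \widehat q(\alpha)=\inf\{y\ge0:\widehat F(y)\ge1-\alpha\}.$$

We compare them with their complete-data versions. Let $Y_{1,n}<\dots<Y_{n,n}$ be the order statistics of all the $Y_i$, recorded or not, and let $T_{[i]}$ be the value paired with $Y_{i,n}$. Set

$$\delta_i=\mathbb I_{\{Y_{i,n}\le T_{[i]}\}},\qquad R_i=R(Y_{i,n}),\qquad X_i=\frac{\delta_i}{R_i},\qquad \xi_i=X_i-\frac{\mathbb I_{\{R_i>0\}}}{i},$$

where $0/0=0$. Let $\mathcal F_i$ be generated by all the $Y_{j,n}$, by $T_{[i+1]},\dots,T_{[n]}$ and by the unordered set $\{T_{[1]},\dots,T_{[i]}\}$. Then $\mathcal F_n\subset\dots\subset\mathcal F_0$. The next result uses a permutation argument of the kind that underlies rank tests for truncated data; see Efron and Petrosian [3].

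**Proposition 1.** *The variable $R_i$ is $\mathcal F_i$-measurable, and given the $Y_j$ it is binomial with parameters $i$ and $\overline G(Y_{i,n})$. The variable $\xi_i$ is $\mathcal F_{i-1}$-measurable, and*

$$\mathbb P(\delta_i=1\mid\mathcal F_i)=\frac{R_i}i,\qquad \mathbb E(\xi_i\mid\mathcal F_i)=0,\qquad \mathbb E(\xi_i^2\mid\mathcal F_i)=v_i:=\mathbb I_{\{R_i>0\}}\frac{i-R_i}{i^2R_i}.$$

For an interval $I$, define

$$M(I)=\sum_{Y_{i,n}\in I}\Big(X_i-\frac1i\Big),\qquad Q(I)=n\sum_{Y_{i,n}\in I}\Big(X_i^2-\frac1{i^2}\Big),\qquad \nu(I)=\int_I\frac{G\,dF}{F^2\,\overline G}.$$

Proposition 1 suggests that $\sqrt n\,M$ behaves like a white noise with variance measure $\nu$. Its total is observable when $n$ is known: with $H_n=\sum_{i=1}^n1/i$,

$$D_n:=\sum_{i=1}^N\frac1{R(Y_i^*)}-H_n=M(\mathbb R).$$

We use $D_n$ as a control variate and set, for $w\in[0,1]$,

$$\widehat F_w(y)=\widehat F(y)\,e^{wD_n}.$$

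Write $M_-,Q_-$ and $M_+,Q_+$ for the values of $M,Q$ on $(-\infty,y]$ and $(y,\infty)$. Let $J=\#\{i\le n:Y_i\le y\}$ and $U_n=H_n-H_J-\Lambda(y)$. Since $\widehat\Lambda(y)=H_n-H_J+M_+$, we have the exact identity

$$-\log\frac{\widehat F_w(y)}{F(y)}=U_n+(1-w)M_+-wM_-. \tag{2}$$

The term $U_n$ would be present with complete data. If $\sqrt nM_-$ and $\sqrt nM_+$ are uncorrelated with variances $a$ and $b$, the best weight is $b/(a+b)$. It leads to the variance

$$\sigma^2(y;a,b)=F(y)\overline F(y)+F^2(y)\Big(\frac1a+\frac1b\Big)^{-1},$$

where $1/\infty=0$. We estimate $a$, $b$ and the weight by

$$\widehat b(y)=\sum_{Y_i^*>y}\frac n{R^2(Y_i^*)}-\big(e^{\widehat\Lambda(y)}-1\big),\qquad \widehat a(y)=\sum_{i=1}^N\frac n{R^2(Y_i^*)}-\sum_{i=1}^n\frac n{i^2}-\widehat b(y),$$

and $\widehat w=\widehat b^{\,+}/(\widehat a^{\,+}+\widehat b^{\,+})$, where $x^+=\max(x,0)$. Our estimators are

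$$\widetilde F(y)=\widehat F_{\widehat w(y)}(y),\qquad \widetilde q(\alpha)=\inf\big\{y\ge0:\widehat F_{\widehat w(\widehat q(\alpha))}(y)\ge1-\alpha\big\}. \tag{3}$$

They have no tuning parameter. In $\widetilde q$ the weight is frozen at $\widehat q(\alpha)$, so that the function being inverted is monotone.

## 3 Main results

For $0<\eta<1$, let $\mathcal V_\eta$ be the set of pairs of cdfs whose densities with respect to $F$ and $G$ lie in $[1-\eta,1+\eta]$ and converge at infinity. We say that a limit theorem holds *locally uniformly* if it remains true when the $n$th sample is drawn from any $(F_n,G_n)\in\mathcal V_{\eta_n}$ with $\eta_n\to0$. The target is then computed from $F_n$, and the normalization from $(F,G)$.

We begin with a fixed level and arbitrary tails. Let $F(y)>F(t_0)$ and put $a=\nu((t_0,y])$ and $b=\nu((y,\infty))$. Both are positive. Moreover $b<\infty$ if and only if (1) holds and, by Fubini's theorem, $a<\infty$ if and only if $\int dG/F<\infty$.

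**Theorem 1.** *Let $F(y)>F(t_0)$. The following convergences hold locally uniformly.*

1. *If $a<\infty$, then $\sqrt n(\widehat F_1(y)-F(y))\xrightarrow{d}\mathcal N(0,\sigma^2(y;a,\infty))$.*
2. *If $b<\infty$, then $\sqrt n(\widehat F_0(y)-F(y))\xrightarrow{d}\mathcal N(0,\sigma^2(y;\infty,b))$.*
3. *If both are finite, then $\sqrt n(\widetilde F(y)-F(y))\xrightarrow{d}\mathcal N(0,\sigma^2(y;a,b))$.*

Part 2 is the classical limit [9, 16]. Together, the three parts show that $\sigma^2(y;a,b)$ is attained whenever it is finite. The law of $\widehat F_1(y)$ depends only on the restrictions of $F$ and $G$ to $(-\infty,y]$. The limit in part 1 therefore persists if $T$ has a finite right endpoint larger than $y$, although the truncated sample alone does not then identify $F(y)$.

For heavy tails, the single estimator $\widetilde F$ adapts to every regime. We use three conditions.

**(M)** $\overline F$ and $\overline G$ are regularly varying at infinity with indices $-1/\gamma_F$ and $-1/\gamma_G$, where $\gamma_F,\gamma_G>0$ are arbitrary.

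**(L)** $G\le KF$ for some constant $K$.

**(Y)** Either $y_n=y$ is fixed with $F(y)>F(t_0)$, or $y_n\to\infty$ and $n\overline F(y_n)\overline G(y_n)\to\infty$.

Condition **(L)** concerns only the left endpoint. It holds if $\int dG/F<\infty$, hence if $y_0<t_0$. It also holds if both laws have densities with positive finite limits at a common left endpoint. The second alternative in **(Y)** says that the expected number of recorded values above $y_n$ diverges. If **(M)** and **(L)** hold for $(F,G)$, they hold throughout $\mathcal V_\eta$, with the same indices.

The measure $\nu$ may be infinite at both ends, so we cut it where the data run out. Choose $l_n$ and $u_n$ such that

$$nF(l_n)G(l_n)=1\quad\text{and}\quad n\overline F(u_n)\overline G(u_n)=1,$$

and let $a_n=\nu((l_n,y_n])$, $b_n=\nu((y_n,u_n])$ and $\sigma_n=\sigma(y_n;a_n,b_n)$.

**Theorem 2.** *Under **(M)**, **(L)** and **(Y)**, locally uniformly,*

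$$\frac{\sqrt n}{\sigma_n}\big(\widetilde F(y_n)-F(y_n)\big)\xrightarrow{d}\mathcal N(0,1).$$

*One may replace $\sigma_n^2$ by the value at $y_n$ of $\widehat F(1-\widehat F)+\widehat F^2\,\widehat a^{\,+}\widehat w$.*

Confidence intervals thus require neither the tail indices nor their order. The proof also shows that for $\gamma_F\le\gamma_G$ the uncorrected estimator $\widehat F(y_n)$ is asymptotically normal with variance $\sigma^2(y_n;\infty,b_n)/n$, whether or not (1) holds. We now invert Theorem 2.

**Theorem 3.** *Assume **(M)** and **(L)**, and that $F$ is differentiable near infinity with $yF'(y)/\overline F(y)\to1/\gamma_F$. Let $\alpha_n\to0$ with $k_n:=n\alpha_n\overline G(q(\alpha_n))\to\infty$, and take $y_n=q(\alpha_n)$. Then $\alpha_n\sqrt n/\sigma_n\to\infty$ and*

$$\frac{\alpha_n\sqrt n}{\sigma_n}\Big(\frac{\widetilde q(\alpha_n)}{q(\alpha_n)}-1\Big)\xrightarrow{d}\mathcal N(0,\gamma_F^2).$$

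*If moreover $\gamma_F\ne\gamma_G$, and either $\int dG/F<\infty$ or $\alpha_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then*

$$\sqrt{k_n}\Big(\frac{\widetilde q(\alpha_n)}{q(\alpha_n)}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\gamma_F^2\,\gamma_G}{|\gamma_G-\gamma_F|}\Big). \tag{4}$$

For $\gamma_F<\gamma_G$, (4) is the limit in Theorem 2 of [4]. Knowing $n$ extends the same formula, with an absolute value, to $\gamma_F>\gamma_G$. No second-order condition is needed.

The last theorem shows that the variances in Theorems 1 and 2 are optimal, and measures what is lost without $n$. For $r>0$ let

$$\mathcal R_n(r,\eta)=\inf_{\widehat\theta}\ \sup_{(F_1,G_1)\in\mathcal V_\eta}\mathbb P_{F_1,G_1}\big(|\widehat\theta-F_1(y_n)|>r\big),$$

where $\widehat\theta$ ranges over all functions of $n$ and the recorded pairs. Define $\mathcal R_n^*(r,\eta)$ in the same way for the usual truncation experiment. There, the data are $\lfloor np\rfloor$ independent draws from the law of $(Y,T)$ given $Y\le T$, with $p$ computed from $(F,G)$.

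**Theorem 4.** *Let $x>0$ and $0<\eta<1$, and let $Z$ be standard normal.*

1. *Let $y_n=y$ with $F(y)>F(t_0)$. If $a\wedge b<\infty$, then $\liminf\mathcal R_n(x\sigma(y;a,b)/\sqrt n,\eta)\ge\mathbb P(|Z|>x)$. If $a=b=\infty$, then $\mathcal R_n(x/\sqrt n,\eta)\to1$.*
2. *Under **(M)**, **(L)** and **(Y)**, $\liminf\mathcal R_n(x\sigma_n/\sqrt n,\eta)\ge\mathbb P(|Z|>x)$.*
3. *Under **(M)**, **(L)** and **(Y)**, $\mathcal R_n^*(r_n,\eta)\to1$ whenever $r_n=o(\overline F(u_n))$. If $\gamma_F>\gamma_G$, this applies to $r_n=x\sigma_n/\sqrt n$.*

By the local uniformity in Theorems 1 and 2, the bound $\mathbb P(|Z|>x)$ is attained when $n\to\infty$ and then $\eta\to0$. All these results concern levels inside the range of the data. We make no claim about extrapolation beyond it.

## 4 An example

We compute the asymptotic variances in the Burr model simulated in [4]. There $\overline G=\overline F^{\,\rho}$ with $\rho=\gamma_F/\gamma_G$, so that $p=1/(1+\rho)$ and $\overline F(u_n)=n^{-p}$. The restriction $\gamma_F\le\gamma_G$ means that $p\ge1/2$. Condition **(L)** holds for every $\rho$, and in the variable $\alpha=\overline F(z)$,

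$$d\nu=\frac{1-\alpha^\rho}{(1-\alpha)^2\alpha^\rho}\,d\alpha.$$

Hence $a_n\sim(\rho/2)\log n$ at a fixed $y>0$. The table gives the asymptotic standard deviation of the relative error at such a point. Its last entry is the lower bound of Theorem 4.

| | With $n$, using $\widetilde F$ | Without $n$ |
|---|---|---|
| $p>1/2$ | $\sqrt{(\overline F(y)/F(y)+b)/n}$ | the same, using $\widehat F$ |
| $p=1/2$ | $\sqrt{(\log n)/(4n)}$ | $\sqrt{(\log n)/(2n)}$, using $\widehat F$ |
| $p<1/2$ | $\sqrt{\rho(\log n)/(2n)}$ | minimax error at least of order $n^{-p}$ |

In this model, knowing $n$ brings no first-order gain when $p>1/2$. It halves the variance when $p=1/2$, and it changes the exponent when $p<1/2$.

For $\alpha_n=n^{-\theta}$ with $0<\theta<p$ and $\rho\ne1$, (4) holds with $k_n=n^{1-\theta/p}$ and variance $\gamma_F^2/|1-\rho|$. If $\rho=1$, then $a_n\sim(1/2+\theta)\log n$ and $b_n\sim(1/2-\theta)\log n$, so that $\sigma_n^2\sim(1/4-\theta^2)\log n$.

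## 5 Proofs

The letter $K$ denotes a constant that may change from line to line. Passing from $(F,G)$ to a pair in $\mathcal V_{\eta_n}$ multiplies $F,\overline F,G,\overline G$ and $\nu$ by factors that tend uniformly to 1. The proofs of Theorems 1 and 2 are insensitive to such factors, provided (2) is centered at the sampling law. They therefore give local uniformity, and we do not show the dependence of the sampling law on $n$.

### 5.1 Preliminary results

Put $h=\overline F/\overline G$ and

$$h_n=h(u_n)=n\overline F^2(u_n)=\frac1{n\overline G^2(u_n)}.$$

The first lemma collects the consequences of regular variation.

**Lemma 1.** *Assume **(M)**, **(L)** and **(Y)**. Then $1/(n\overline G(u_n))=\overline F(u_n)=n^{-\gamma_G/(\gamma_F+\gamma_G)+o(1)}$ and, for $0<r<s$,*

$$\frac{\nu((rz,sz])}{h(z)}\to\frac1{\gamma_F}\int_r^sx^{1/\gamma_G-1/\gamma_F-1}dx\quad\text{as }z\to\infty. \tag{5}$$

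*Moreover:*

1. *$h(y_n)=O(a_n\wedge b_n)$, $\overline F(u_n)=o(\overline F(y_n))$ and $b_n=O(n\overline F(y_n)\overline F(u_n))$.*
2. *If $\gamma_F\le\gamma_G$, then $h_n=o(b_n)$.*
3. *If $\gamma_F>\gamma_G$, then $b_n\asymp h_n\to\infty$ and $a_n=o(h_n)$.*
4. *Under the conditions for (4), $\sigma_n^2\sim h(y_n)\gamma_G/|\gamma_G-\gamma_F|$.*

The second lemma is the main probabilistic step. For nonrandom intervals $I_n$ let $c_n=\inf_{I_n}F\overline G$. We call $(I_n)$ *regular* if $nc_n/\log n\to\infty$ and $nc_n^2\,\nu(I_n)\to\infty$.

**Lemma 2.**

1. *If $nc_n/\log n\to\infty$, then $M(I_n)=O_{\mathbb P}(\sqrt{\nu(I_n)/n})$, and $R_i/(nF\overline G)(Y_{i,n})\to1$ in probability, uniformly over $Y_{i,n}\in I_n$.*
2. *If $(I_n)$ is regular, then $Q(I_n)/\nu(I_n)\xrightarrow{\mathbb P}1$ and $\sqrt{n/\nu(I_n)}\,M(I_n)\xrightarrow d\mathcal N(0,1)$.*
3. *Consider one or two disjoint regular sequences, and a function $Z_n$ of the $Y_{j,n}$ with $Z_n\xrightarrow d\mathcal N(0,1)$. Then $Z_n$ and the normalized values of $M$ converge jointly to independent standard normal variables.*

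The third lemma deals with the two ends of the sample. From now on $M_\pm$, $Q_\pm$ and $U_n$ are evaluated at $y_n$.

**Lemma 3.**

1. *$M((u_n,\infty))=O_{\mathbb P}(\sqrt{h_n/n})$ and $Q((u_n,\infty))=O_{\mathbb P}(h_n)$.*
2. *Assume **(L)**, and that eventually $y_n\ge y_*$ for some $y_*$ with $F(y_*)>F(t_0)$. If $n\overline G(y_n)/\log n\to\infty$ and $n\overline G^2(y_n)a_n\to\infty$, then $(l_n,y_n]$ is regular, $Q_-/a_n\xrightarrow{\mathbb P}1$, and $M_-=M((l_n,y_n])+o_{\mathbb P}(\sqrt{a_n/n})$.*

The last lemma handles the complete-data term and the variance estimators.

**Lemma 4.** *If $\liminf F(y_n)>0$ and $n\overline F(y_n)\to\infty$, then $\sqrt{nF(y_n)/\overline F(y_n)}\,U_n\xrightarrow d\mathcal N(0,1)$. If also $M_+=o_{\mathbb P}(\overline F(y_n))$, then $\widehat\Lambda(y_n)/\Lambda(y_n)\xrightarrow{\mathbb P}1$ and*

$$\widehat a(y_n)=Q_-+o_{\mathbb P}(\overline F(y_n)),\qquad \widehat b(y_n)=Q_++o_{\mathbb P}(\overline F(y_n)).$$

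### 5.2 Proofs of the main results

**Proof of Proposition 1.** A pair with $j\le i$ and $T_{[j]}\ge Y_{i,n}$ is necessarily recorded. Hence $R_i=\#\{j\le i:T_{[j]}\ge Y_{i,n}\}$, and the measurability statements follow. Given the $Y_j$, the $T_{[j]}$ are independent with cdf $G$, which gives the binomial law. Given $\mathcal F_i$, the variable $T_{[i]}$ is uniform on a set of $i$ values, of which $R_i$ are at least $Y_{i,n}$. Thus $\mathbb P(\delta_i=1\mid\mathcal F_i)=R_i/i$. On $\{R_i>0\}$, the first two conditional moments of $X_i$ are therefore $1/i$ and $1/(iR_i)$. ∎

**Proof of Theorem 1.** Suppose $a<\infty$. Then **(L)** holds, because $G(z)/F(z)\le\int_{-\infty}^zdG/F$. Since $l_n\to t_0$ we have $a_n\to a$, and Lemma 3(2) applies.

Suppose $b<\infty$. Then $h_n\le\int_{u_n}^\infty dF/\overline G\to0$ and $b_n\to b$. As $n\overline G(u_n)=\sqrt{n/h_n}$, the sequence $(y,u_n]$ is regular. By Lemma 3(1), the interval $(u_n,\infty)$ contributes $o_{\mathbb P}(n^{-1/2})$ to $M_+$ and $o_{\mathbb P}(1)$ to $Q_+$.

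By Lemmas 2 and 4, the variables $\sqrt nU_n$, $\sqrt nM_-$ (if $a<\infty$) and $\sqrt nM_+$ (if $b<\infty$) are asymptotically independent and centered normal. Their variances are $\overline F(y)/F(y)$, $a$ and $b$. If $a$ and $b$ are both finite, Lemma 4 also gives $\widehat w(y)\xrightarrow{\mathbb P}b/(a+b)$. Identity (2) and the delta method give the three statements. ∎

**Proof of Theorem 2.** By Lemma 1, $n\overline G(y_n)\ge n\overline G(u_n)$ eventually, and the latter grows like a power of $n$. Also

$$n\overline G^2(y_n)a_n\ge K^{-1}n\overline F(y_n)\overline G(y_n)\to\infty.$$

So Lemma 3(2) applies. Lemma 2(1) on $(y_n,u_n]$, Lemma 3(1) and Lemma 1(1) give

$$M_+=O_{\mathbb P}\big(\sqrt{(b_n+h_n)/n}\big)=o_{\mathbb P}(\overline F(y_n)),\qquad \sigma_n/\sqrt n=o(\overline F(y_n)). \tag{6}$$

Hence Lemma 4 applies. Its remainders are $o_{\mathbb P}(a_n\wedge b_n)$, because $\overline F\le h$.

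Call a random weight $B_n/(A_n+B_n)$, with $A_n,B_n\ge0$, *admissible* if $A_n/a_n\xrightarrow{\mathbb P}1$ and

$$B_n/b_n\xrightarrow{\mathbb P}1\ \text{ when }\gamma_F\le\gamma_G,\qquad h_n/B_n=O_{\mathbb P}(1)\ \text{ when }\gamma_F>\gamma_G.$$

We show that $\widehat w(y_n)$ is admissible, and that the limit theorem holds for $\widehat F_w(y_n)$ with any admissible $w$. We already know that $\widehat a(y_n)/a_n\xrightarrow{\mathbb P}1$.

*The case $\gamma_F\le\gamma_G$.* Here $n\overline G^2(u_n)b_n=b_n/h_n\to\infty$, so $(y_n,u_n]$ is regular. By Lemmas 2 to 4,

$$M_+=M((y_n,u_n])+o_{\mathbb P}\big(\sqrt{b_n/n}\big)\quad\text{and}\quad \widehat b(y_n)/b_n\xrightarrow{\mathbb P}1.$$

Thus $\widehat w(y_n)$ is admissible. Put $w_n=b_n/(a_n+b_n)$. For any admissible $w$, both $w/w_n$ and $(1-w)/(1-w_n)$ tend to 1 in probability. Moreover,

$$(1-w_n)^2b_n+w_n^2a_n=\frac{a_nb_n}{a_n+b_n}.$$

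By Lemma 2(3), the right-hand side of (2), multiplied by $\sqrt nF(y_n)/\sigma_n$, converges to $\mathcal N(0,1)$. The same argument with $w=0$ gives the variance $\sigma^2(y_n;\infty,b_n)/n$ for $\widehat F(y_n)$.

*The case $\gamma_F>\gamma_G$.* Fix $r\in(0,1)$. Eventually $ru_n>y_n$. The number of $Y_i^*$ in $(ru_n,u_n]$ is binomial, with mean at least

$$n\overline G(u_n)\big(\overline F(ru_n)-\overline F(u_n)\big)\to r^{-1/\gamma_F}-1.$$

By Lemma 2(1), with probability tending to 1 every such point satisfies $R(Y_i^*)\le3r^{-1/\gamma_G}n\overline G(u_n)$. It then contributes at least $r^{2/\gamma_G}h_n/9$ to the sum in $\widehat b(y_n)$. The term subtracted from this sum is $O_{\mathbb P}(1)=o_{\mathbb P}(h_n)$. Therefore

$$\liminf\mathbb P\big(\widehat b(y_n)\ge r^{2/\gamma_G}h_n/10\big)\ge1-\exp\big(1-r^{-1/\gamma_F}\big).$$

Letting $r\to0$ shows that $\widehat w(y_n)$ is admissible. For any admissible $w$ we have $1-w=O_{\mathbb P}(a_n/h_n)=o_{\mathbb P}(1)$. By (6) and Lemma 1(3),

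$$(1-w)M_+=O_{\mathbb P}\big(a_n/\sqrt{nh_n}\big)=o_{\mathbb P}\big(\sqrt{a_n/n}\big).$$

The right-hand side of (2) is thus $U_n-M_-+o_{\mathbb P}(\sqrt{a_n/n})$. Since $a_nb_n/(a_n+b_n)\sim a_n$, we reach the same normal limit as in the first case.

In both cases $\sigma_n/\sqrt n\to0$, so we may exponentiate (2). The statement on the estimated variance follows from $\widehat\Lambda(y_n)/\Lambda(y_n)\xrightarrow{\mathbb P}1$ and the limits found for $\widehat a$ and $\widehat w$. ∎

**Proof of Theorem 3.** By (6), $\tau_n:=\gamma_F\sigma_n/(\alpha_n\sqrt n)\to0$. For each $\lambda>0$ the sequence $\lambda y_n$ satisfies **(Y)**, so $\widehat\Lambda(\lambda y_n)/\alpha_n\xrightarrow{\mathbb P}\lambda^{-1/\gamma_F}$. By monotonicity, $\widehat y:=\widehat q(\alpha_n)$ satisfies $\widehat y/y_n\xrightarrow{\mathbb P}1$.

Fix $\lambda>1$. By (5), the sequence $I_n=(y_n/\lambda,\lambda y_n]$ is regular. On the event $\{\widehat y\in I_n\}$,

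$$|\widehat b(\widehat y)-\widehat b(y_n)|\le\sum_{Y_i^*\in I_n}\frac n{R^2(Y_i^*)}+e^{\widehat\Lambda(y_n/\lambda)}-1=Q(I_n)+O_{\mathbb P}(\alpha_n).$$

As $\alpha_n=o(h(y_n))$, this bound is $\nu(I_n)(1+o_{\mathbb P}(1))$. Letting $\lambda\downarrow1$ in (5) gives $\widehat b(\widehat y)-\widehat b(y_n)=o_{\mathbb P}(h(y_n))$. The same holds for $\widehat a$, because $\widehat a+\widehat b$ does not depend on $y$. By Lemma 1, the weight $w=\widehat w(\widehat y)$ is admissible.

Fix $x\in\mathbb R$ and let $y_n'=y_n(1+x\tau_n)$. By (5) and Lemma 1(1), replacing $y_n$ by $y_n'$ multiplies $a_n$, $b_n$ and $\sigma_n$ by $1+o(1)$. So $w$ is admissible at $y_n'$ too. The assumption on $F'$ and the mean value theorem give

$$F(y_n')-(1-\alpha_n)=(x+o(1))\,\sigma_n/\sqrt n.$$

Since $\widehat F_w$ is nondecreasing and right-continuous,

$$\mathbb P(\widetilde q(\alpha_n)\le y_n')=\mathbb P\Big(\frac{\sqrt n}{\sigma_n}\big(\widehat F_w(y_n')-F(y_n')\big)\ge-x+o(1)\Big)\to\mathbb P(Z\le x).$$

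This is the first limit, and Lemma 1(4) turns it into (4). ∎

**Proof of Theorem 4.** We use the Hájek–Le Cam theorem in the following form [15, Theorem 3.11.5]. Suppose that experiments indexed by $t\in\mathbb R$ have log-likelihood ratios $t\Delta_n-t^2/2+o_{\mathbb P}(1)$, with $\Delta_n\xrightarrow d\mathcal N(0,1)$ under $t=0$. Then all estimators satisfy

$$\sup_{A\text{ finite}}\ \liminf_n\ \max_{t\in A}\mathbb P_t(|\widehat t_n-t|>x)\ge\mathbb P(|Z|>x).$$

*Step 1: a least favorable family.* Take $t_0<l<y<u$ such that $a'=\nu((l,y])$ and $b'=\nu((y,u])$ are positive. Set

$$w=\frac{b'}{a'+b'},\qquad d=\frac1{F(y)}-\frac1{F(u)},\qquad s^2=d+wa',\qquad m=\int_l^u\frac{G\,dF}{F^2},$$

$$\varphi=\frac{\mathbb I_{(y,u]}-wG\,\mathbb I_{(l,u]}}{F\overline G},\qquad \psi(z)=\int_z^\infty\varphi\,\frac{dF}F,\qquad \chi(z)=-w\int_{(z\vee l,\,u]}\frac{dF}{F^2}.$$

We use $1/\overline G=1+G/\overline G$, $G^2/\overline G=G/\overline G-G$, $(1-w)b'=wa'$ and Fubini's theorem. They give

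$$\psi(y)=s^2,\qquad\psi(l)=d,\qquad\int\varphi^2\overline G\,dF=s^2-w^2m,\qquad\int\psi\,dG=wm=-\int\chi\,dG. \tag{7}$$

As $\varphi\le0$ below $y$ and $\varphi\ge0$ above it, $0\le\psi\le s^2$.

Let $f=\varphi-\psi$ and $g=\psi+\chi$. Both vanish beyond $u$. Since $f\,dF=-d(F\psi)$, we have $\int f\,dF=0$, and (7) gives $\int g\,dG=0$. With $\tau=t/(s\sqrt n)$, define $dF_t=(1+\tau f)dF$ and $dG_t=(1+\tau g)dG$. Then

$$F_t(y)=F(y)-tF(y)s/\sqrt n. \tag{8}$$

*Step 2: its information.* Let $\delta=\mathbb I_{\{Y\le T\}}$. Let $\mathcal O$ equal $(Y,T)$ if $\delta=1$, and a fixed symbol otherwise. The data are a function of $n$ independent copies of $\mathcal O$. The likelihood ratio of one copy is $1+\tau S+\tau^2S'$, where

$$S=\mathbb E(f(Y)+g(T)\mid\mathcal O),\qquad S'=\mathbb E(f(Y)g(T)\mid\mathcal O).$$

Both are centered. For any centered function $V$ of $(Y,T)$,

$$\mathbb E\big[\mathbb E(V\mid\mathcal O)^2\big]=\mathbb E(\delta V^2)+\frac{(\mathbb E\,\delta V)^2}{1-p}\le\frac{\mathbb E(\delta V^2)}{1-p}. \tag{9}$$

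Write $f(Y)+g(T)=[f(Y)+\psi(T)]+\chi(T)$. For each $z$,

$$\int_{-\infty}^z(f+\psi(z))\,dF=0,\qquad\int_{-\infty}^z(f+\psi(z))^2dF=\int_{-\infty}^z\varphi^2dF.$$

These follow by integrating the differentials of $F\cdot(\psi-\psi(z))$ and $F\cdot(\psi-\psi(z))^2$. Hence

$$\mathbb ES^2=\int\varphi^2\overline G\,dF+\int\chi^2F\,dG+\frac{(\int\chi F\,dG)^2}{1-p}.$$

Now $|\chi|F\le w\overline F$ and $\int\overline F\,dG=1-p$. The last two terms are therefore at most

$$w\int|\chi|\overline F\,dG+w\int|\chi|F\,dG=w^2m.$$

By (7), $\iota:=\mathbb ES^2/s^2\le1$.

*Step 3: the lower bound.* Let $l,y,u$ depend on $n$, and suppose that

$$\|f\|_\infty+\|g\|_\infty=o(s\sqrt n)\quad\text{and}\quad\mathbb ES'^2=o(ns^4). \tag{10}$$

Then for each $t$ the pair $(F_t,G_t)$ eventually belongs to $\mathcal V_\eta$. The variables $\tau S_j+\tau^2S_j'$ are uniformly $o(1)$, and $\tau^2\sum_jS_j'\to0$ in $L^2$. Taylor's formula gives the log-likelihood ratio

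$$\tau\sum_{j=1}^nS_j-\frac{\iota t^2}2+o_{\mathbb P}(1).$$

Add to the data an independent $\mathcal N(t\sqrt{1-\iota},1)$ observation, which can only lower the minimax risk. By Lindeberg's theorem, the enlarged experiment has the expansion required above. In view of (8),

$$\liminf\mathcal R_n\big(xF(y)s/\sqrt n,\eta\big)\ge\mathbb P(|Z|>x)\quad\text{for every }x>0. \tag{11}$$

For fixed $l,y,u$, condition (10) is immediate. As $l\downarrow t_0$ and $u\uparrow\infty$, $F(y)s$ tends to $\sigma(y;a,b)$, and to infinity if $a=b=\infty$. This proves part 1.

*Step 4: proof of part 2.* Take $(l,y,u)=(l_n,y_n,u_n)$. By Lemma 1, $F(y_n)s\sim\sigma_n$, $ns^2\to\infty$ and $s^2(\log n)/n\to0$. It remains to check (10).

First, $\|\psi\|_\infty=s^2=o(s\sqrt n)$. Next, let $c_n=\inf_{(l_n,y_n]}F\overline G$. The bound $w/c_n$ holds for $|\chi|$ everywhere and for $|\varphi|$ on $(l_n,y_n]$. Since $s^2\ge w^2a_n$ and $(l_n,y_n]$ is regular, $w/c_n=o(s\sqrt n)$.

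On $(y_n,u_n]$ we have $\varphi\le K(1+(1-w)/\overline G(u_n))$. As $s^2\ge(1-w)b_n$,

$$\frac{1-w}{\overline G(u_n)s\sqrt n}\le\sqrt{\frac{(1-w)h_n}{b_n}}.$$

This tends to 0 by Lemma 1(2) if $\gamma_F\le\gamma_G$, and by Lemma 1(3) otherwise. The first half of (10) follows.

For $z\in(l_n,y_n]$ we have $\psi(z)=d+w\nu((l_n,z])$ and $\nu((l_n,z])\overline G(z)\le m$. Moreover $\psi=d$ below $l_n$, and $\psi\overline G$ decreases above $y_n$. Hence $\|\psi\overline G\|_\infty\le d+m$, which is $O(\log n)$ by **(L)**. By (9) and Step 2,

$$\mathbb ES'^2\le K\Big(\|g\|_\infty^2\int\varphi^2\overline G\,dF+s^4\int\psi^2\overline G\,dF+s^4\int\chi^2F\,dG\Big)\le K\big(\|g\|_\infty^2s^2+s^6\log n\big).$$

This is $o(ns^4)$. So (10) holds, and (11) gives part 2.

*Step 5: proof of part 3.* Keep $G$ fixed. For $0\le\varepsilon\le\eta$, let $F^\varepsilon$ have density

$$\frac{1+\varepsilon\mathbb I_{(u_n,\infty)}}{1+\varepsilon\overline F(u_n)}$$

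with respect to $F$. Then $(F^\varepsilon,G)\in\mathcal V_\eta$. The law of one recorded pair moves in total variation by at most $\varepsilon\,\mathbb P(Y>u_n\mid Y\le T)\le\varepsilon/(np)$. The law of the whole sample thus moves by at most $\varepsilon$. On the other hand, $F^\varepsilon(y_n)=F(y_n)/(1+\varepsilon\overline F(u_n))$.

Fix $\eta'\in(0,\eta]$ and an integer $L$, and consider $\varepsilon=j\eta'/L$ for $1\le j\le L$. If $r_n=o(\overline F(u_n))$, the $L$ events $\{|\widehat\theta-F^\varepsilon(y_n)|\le r_n\}$ are eventually disjoint. One of them has probability at most $1/L$ under $F$, hence at most $1/L+\eta'$ under the corresponding $F^\varepsilon$. As $L$ and $\eta'$ are arbitrary, $\mathcal R_n^*(r_n,\eta)\to1$.

Finally, if $\gamma_F>\gamma_G$, then $\sigma_n^2\le1+a_n=o(h_n)$, that is, $\sigma_n/\sqrt n=o(\overline F(u_n))$. ∎

## Appendix - Proofs of preliminary results

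**Proof of Lemma 1.** Regular variation of $\overline F\,\overline G$ gives the order of $\overline F(u_n)$. Together with **(Y)**, it gives $y_n/u_n\to0$, hence $\overline F(u_n)=o(\overline F(y_n))$.

As $z\to\infty$, the measures $dF(z\,\cdot)/\overline F(z)$ converge weakly on $[r,s]$ to $\gamma_F^{-1}x^{-1/\gamma_F-1}dx$. Also $\overline G(z)/\overline G(zx)\to x^{1/\gamma_G}$ uniformly on $[r,s]$. This proves (5).

The bound $h(y_n)=O(a_n\wedge b_n)$ is clear for fixed $y$. For $y_n\to\infty$, apply (5) to $(y_n/2,y_n]$ and $(y_n,2y_n]$. Moreover $b_n\le K\overline F(y_n)/\overline G(u_n)=Kn\overline F(y_n)\overline F(u_n)$. This proves part 1.

For each $r\in(0,1)$, eventually $b_n\ge\nu((ru_n,u_n])$. So $\liminf b_n/h_n>0$ in all cases. If $\gamma_F\le\gamma_G$, the integral in (5) diverges as $r\to0$, which proves part 2.

The substitution $\alpha=\overline F(z)$ turns $dF/\overline G$ into $d\alpha/\overline G(q(\alpha))$, whose density is regularly varying at 0 with index $-\gamma_F/\gamma_G$. Fix $y_*>t_0$. Karamata's theorem [2, Theorem 1.5.11] gives, as $z\to\infty$,

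$$\nu((z,\infty))\sim\frac{\gamma_G\,h(z)}{\gamma_G-\gamma_F}\ \text{ if }\gamma_F<\gamma_G,\qquad\nu((y_*,z])\sim\frac{\gamma_G\,h(z)}{\gamma_F-\gamma_G}\ \text{ if }\gamma_F>\gamma_G.$$

By **(L)** and $F(l_n)\ge1/n$, we also have $\nu((l_n,y_*])=O(\log n)$. If $\gamma_F>\gamma_G$, then $h$ has a positive index, so $h(y_n)=o(h_n)$ and $h_n$ grows like a power of $n$. Part 3 follows.

For part 4, note that $\overline F(y_n)=o(h(y_n))$. If $\gamma_F<\gamma_G$, then $b_n\sim\nu((y_n,\infty))\to0$, while $a_n$ stays away from 0. If $\gamma_F>\gamma_G$, then $a_n=o(b_n)$. Either additional assumption then gives $\nu((l_n,y_*])=o(h(y_n))$, so $a_n\sim\nu((y_*,y_n])$. The two equivalents above complete the proof. ∎

**Proof of Lemma 2.** Write $\nu_n=\nu(I_n)$, $F_i=F(Y_{i,n})$ and $g_i=\overline G(Y_{i,n})$. Sums and maxima in $i$ run over $Y_{i,n}\in I_n$.

Given $Y_j=z$, the rank of $Y_j$ and the count $R(Y_j)$ differ by at most 1 from binomial variables with parameters $(n-1,F(z))$ and $(n-1,F(z)\overline G(z))$. As $nc_n/\log n\to\infty$, Chernoff's inequality and a union bound over $j$ give

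$$\max_i\Big|\frac i{nF_i}-1\Big|+\max_i\Big|\frac{R_i}{nF_ig_i}-1\Big|\xrightarrow{\mathbb P}0. \tag{12}$$

In particular, the event $E_n$ that $i\ge R_i\ge nc_n/2$ for all these $i$ has probability tending to 1. On $E_n$ we have $M(I_n)=\sum_i\xi_i$.

Let

$$W=\sum_i\frac{1-g_i}{i^2g_i},\qquad W'=\sum_i\frac{i-R_i}{i^3g_i},\qquad W''=\frac1{n^2}\sum_{j=1}^n\frac{G(Y_j)\,\mathbb I_{\{Y_j\in I_n\}}}{F^2(Y_j)\overline G(Y_j)}.$$

By (12), $\sum_iv_i=(1+o_{\mathbb P}(1))W'$ and $W=(1+o_{\mathbb P}(1))W''$. Given the $Y_j$, the mean of $W'$ is $W$, and $\mathbb EW''=\nu_n/n$. Thus $\sum_iv_i=O_{\mathbb P}(\nu_n/n)$. Lenglart's inequality [10] states that

$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>x\Big)\le\frac v{x^2}+\mathbb P\Big(\sum_iv_i>v\Big)\qquad(x,v>0),$$

and part 1 follows.

Now let $(I_n)$ be regular, so that $(nc_n)^{-2}=o(\nu_n/n)$. The terms of $W''$ are independent, nonnegative and at most $(nc_n)^{-2}$. Chebyshev's inequality gives $nW''/\nu_n\xrightarrow{\mathbb P}1$. By the binomial law of $R_i$ and the Cauchy–Schwarz inequality,

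$$\mathbb E\big(|W'-W|\ \big|\ Y_1,\dots,Y_n\big)\le\sum_i\frac{\sqrt{ig_i(1-g_i)}}{i^3g_i}\le\Big(W\sum_ii^{-3}\Big)^{1/2}.$$

Since $\sum_ii^{-3}=O_{\mathbb P}((nc_n)^{-2})$, this bound is $o_{\mathbb P}(\nu_n/n)$. Therefore

$$\frac n{\nu_n}\sum_iv_i\xrightarrow{\mathbb P}1. \tag{13}$$

If $R_i>0$, then $|\xi_i|$ is at most the $\mathcal F_i$-measurable quantity $1/R_i$. On $E_n$ this is at most $2/(nc_n)=o(\sqrt{\nu_n/n})$. So the conditional Lindeberg sums vanish on $E_n$ for large $n$. This and (13) are the hypotheses of the martingale central limit theorem [6, Corollary 3.1], which gives the normal limit.

On $E_n$ we also have $X_i^2-i^{-2}=v_i+\xi_i/R_i$. The martingale $\sum_i\mathbb I_{\{R_i>0\}}\xi_i/R_i$ has predictable variation $o_{\mathbb P}((\nu_n/n)^2)$. Lenglart's inequality and (13) then give $Q(I_n)/\nu_n\xrightarrow{\mathbb P}1$. This proves part 2.

For disjoint intervals the conditional variances add, so the same theorem applies to every linear combination of the normalized sums. Finally, the event $\{Z_n\le x\}$ belongs to the initial $\sigma$-field $\mathcal F_n$, and its probability has a positive limit. Conditioning on it preserves the martingale property, the conditional variances and all convergences in probability. The normal limit is therefore unchanged by this conditioning, which proves part 3. ∎

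**Proof of Lemma 3.** Given $Y_j=z$, the reciprocal of the rank of $Y_j$ has mean at most $1/(nF(z))$. By Proposition 1, the sums of $X_i$ and of $1/i$ over $Y_{i,n}>u_n$ both have mean at most $\Lambda(u_n)\sim\sqrt{h_n/n}$. A sum of squares of nonnegative terms is at most the square of their sum. Part 1 follows.

For part 2, let $\kappa_n=\sup_{y_0<z\le l_n}G(z)/F(z)$, which is bounded by **(L)**. If $\int dG/F<\infty$, then $\kappa_n\le\int_{-\infty}^{l_n}dG/F\to0$ and $\liminf a_n>0$. Otherwise $a_n\to\infty$. In both cases

$$\kappa_n+\sqrt{\kappa_n}=o(a_n). \tag{14}$$

The definition of $l_n$ gives $nF^2(l_n)\ge1/\kappa_n$. On $(l_n,y_n]$,

$$F\overline G\ge\min\big\{F(l_n)\overline G(y_*),\ F(y_*)\overline G(y_n)\big\}.$$

With (14) and the hypotheses on $\overline G(y_n)$, this shows that $(l_n,y_n]$ is regular.

Let $V_n=\sum_{Y_{i,n}\le l_n}|X_i-1/i|$. Proposition 1 gives $\mathbb E(|X_i-1/i|\mid\mathcal F_i)\le2(1-R_i/i)/i$. Since $G\le\sqrt{\kappa_nG(l_n)F}$ below $l_n$,

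$$\mathbb EV_n\le2\int_{-\infty}^{l_n}\frac{G\,dF}F\le4\sqrt{\kappa_nF(l_n)G(l_n)}=4\sqrt{\kappa_n/n}.$$

By (14), $M((-\infty,l_n])=o_{\mathbb P}(\sqrt{a_n/n})$.

Fix $\varepsilon>0$ and let $j=\lfloor\varepsilon\sqrt n\rfloor$. By **(L)**,

$$\mathbb P(R_j<j)\le j\,\mathbb EG(Y_{j,n})\le Kj^2/n\le K\varepsilon^2.$$

If $R_j=j$, then $X_i=1/i$ for all $i\le j$. Using $|X_i^2-i^{-2}|\le(X_i-1/i)^2+2|X_i-1/i|/i$, we then get

$$|Q((-\infty,l_n])|\le nV_n^2+2\sqrt n\,V_n/\varepsilon=O_{\mathbb P}(\kappa_n+\sqrt{\kappa_n}).$$

As $\varepsilon$ is arbitrary, (14) gives $Q((-\infty,l_n])=o_{\mathbb P}(a_n)$. Lemma 2(2) on $(l_n,y_n]$ completes the proof. ∎

**Proof of Lemma 4.** The variable $J$ is binomial with parameters $n$ and $F(y_n)$. When $J\ge1$,

$$0\le\log(n/J)-(H_n-H_J)\le1/J.$$

The first statement follows from the binomial central limit theorem.

In particular $U_n=o_{\mathbb P}(\overline F(y_n))$. Under the additional hypothesis, $\widehat\Lambda(y_n)-\Lambda(y_n)=U_n+M_+=o_{\mathbb P}(\overline F(y_n))$. Hence both $e^{\widehat\Lambda(y_n)}-1$ and $n\sum_{i=J+1}^ni^{-2}$ equal $(1+o_{\mathbb P}(1))\overline F(y_n)/F(y_n)$. By the definitions,

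$$\widehat b(y_n)-Q_+=Q_--\widehat a(y_n)=n\sum_{i=J+1}^ni^{-2}-\big(e^{\widehat\Lambda(y_n)}-1\big),$$

which is therefore $o_{\mathbb P}(\overline F(y_n))$. ∎
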